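# Balancing Unknown Correlated Noise with Few Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best linear reconstruction in a statistical inverse problem weights the data with the inverse noise covariance. We consider noise made of $n$ independent blocks of $k$ correlated channels, with unknown and unrelated laws, and ask how many measurements $m$ of each block make up for this ignorance. We construct a balancing method with one matrix-valued regularization parameter per block. For every linear operator and every symmetric noise, $k+2$ measurements bring it within a constant of the best linear method that knows all covariances, provided that no single block is too influential.

For Gaussian noise we determine the unavoidable loss. It is at least a power of $n$ for $m\le k$, of order $\log n$ for $m=k+1$, and asymptotically $m/(m-k-1)$ for $m\ge k+2$. The measurements need not be repetitions. In particular, periodic stationary noise of arbitrary unknown color costs one logarithm with a single record and a factor $2$ with two records.

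AMS classification: 65J22, 47A52, 62G05, 62J05

## 1 Introduction

We study a linear inverse problem $Ax=y$ whose solution lies in the unit ball of a real Hilbert space $\mathcal X$. The data arrive in $n\ge3$ blocks
$$Y_i=A_ix+\xi_i\in\mathbb R^{k\times m},\qquad i=1,\dots,n,$$
where the $A_i$ are bounded linear operators. The $k$ rows are channels and the $m$ columns are measurements. We equip $\mathbb R^{k\times m}$ with the Frobenius norm and let $k\times k$ matrices act from the left.

The noise matrices $\xi_i$ are independent, and the columns of each are independent and identically distributed. Their law is unknown. It may correlate the channels in any way, and it may change arbitrarily from block to block. Repeated measurements correspond to equal columns of $A_ix$, but we do not require this.

Suppose for a moment that the column covariances $\Sigma_i$ are known, and put
$$M=I+\sum_{i=1}^nA_i^*\Sigma_i^{-1}A_i. \tag{1}$$
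Weighted Tikhonov regularization $M^{-1}\sum_iA_i^*\Sigma_i^{-1}Y_i$ estimates each functional $\langle u,x\rangle$ with worst-case mean squared error $\langle u,M^{-1}u\rangle$. No linear method does better. Under Gaussian noise no method gains more than a factor $5/4$ [Don94].

Bauer [Bau10] showed that two measurements can replace the knowledge of the noise in the Lepskij balancing principle [Lep90], without a logarithmic loss. In his model, taken from [BR08], operator, solution and noise are diagonal in the same basis, so that weights play no role. In general, a method with the wrong weights can miss the benchmark by an unbounded factor, however its regularization parameter is chosen. This leaves three questions:

- Can a fixed number of measurements replace the covariances, although none of them can be estimated consistently?
- Is this possible without knowing the type of the noise distribution?
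- What is the smallest such number, and what is lost with it?

We answer them for arbitrary operators, under the condition that the influence of each block on its own fitted value is at most an inverse power of a logarithm. The mean squared error then exceeds the benchmark by the following factors.

| noise | measurements | loss factor |
|---|---|---|
| arbitrary symmetric | $m\ge k+2$ | at most $\big(\tfrac m{m-k-1}\big)^2+o(1)$ |
| Gaussian | $m\ge k+2$ | $\tfrac m{m-k-1}+o(1)$, sharp |
| Gaussian | $m=k+1$ | of order $\log n$, sharp |
| Gaussian | $m\le k$ | at least $n^{1/9}$ for every method |

Section 2 defines the method and reviews earlier work. Section 3 proves the upper bounds (Theorem 3.4) and applies them to colored noise and to unknown smoothness. Section 4 proves the lower bounds (Theorem 4.1).

## 2 Blockwise Balancing

Throughout, $k$ and $m$ are fixed. Constants $C,c,\eta_0>0$ depend only on them, and $\eta_0$ is taken sufficiently small. The symbol $\preceq$ denotes the order of self-adjoint operators.

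**Definition 2.1 (Special Parameters).** Choose an integer $N\ge\log n$, which limits the dynamic range, and an accuracy $\eta\in[e^{-N},\eta_0]$. Put
$$\beta=\eta/N,\qquad\kappa=\beta^{-6}.$$

**Definition 2.2 (Propagated Error).** Let $A_{ij}:\mathcal X\to\mathbb R^k$ be the $j$-th column of $A_i$. For an operator $S\succeq0$ on $\mathcal X$ define the $k\times k$ matrix
$$[S]_i=\sum_{j=1}^mA_{ij}SA_{ij}^*.$$

For every positive definite matrix $E$ we have $\|E^{-1/2}A_iS^{1/2}\|_{HS}^2=\operatorname{tr}(E^{-1}[S]_i)$.

**Definition 2.3 (Admissible Noise Bound).** Matrices $\Sigma_1,\dots,\Sigma_n\succeq e^{-N}I$ are *admissible* if the operator $M$ in (1) satisfies
$$\|M\|\le e^N,\qquad[M^{-1}]_i\preceq\eta^8N^{-6}\,\Sigma_i\quad\text{for all }i.$$

The last condition bounds the leverage $\operatorname{tr}(\Sigma_i^{-1}[M^{-1}]_i)$ of each block. The leverages add up to the effective dimension $\operatorname{tr}(I-M^{-1})$. If they are evenly spread, the effective dimension may thus be as large as $n$ divided by a power of $N$.

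**Definition 2.4 (Noise Regimes).** Put
$$\theta=\frac m{m-k-1}\quad(m\ge k+2),\qquad\theta=\frac m2\log n\quad(m=k+1).$$
We assume that one of the following holds for all $i$, where $\zeta$ denotes a column of $\xi_i$.

- **(G)** $m\ge k+1$, and $\zeta$ is centered Gaussian with a nonsingular covariance $\preceq\Sigma_i$. Put $\gamma=1$.
- **(V)** $m\ge k+2$, the law of $\zeta$ is symmetric, and $\mathbb E\zeta\zeta^T\preceq\Sigma_i$. Put $\gamma=1/\theta$.
- **(Q)** $m\ge k+2$, the law of $\zeta$ is symmetric, and $\mathbb P(\zeta^T\Sigma_i^{-1}\zeta\le1)\ge1/2$. Put $\gamma=2^{-m}/\theta$.

Regime (Q) requires neither moments nor a density. In all cases $1\le\theta\le CN$ and $\gamma\ge c$. The method below knows neither the regime nor the $\Sigma_i$.

**Definition 2.5 (Misfit Functional).** For $R\in\mathbb R^{k\times m}$ and a positive definite $k\times k$ matrix $E$ let
$$L(R;E)=\frac m2\log\det(RR^T+E).$$

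For $E=0$ this is, up to a constant, the negative Gaussian profile log-likelihood. It is not convex, and it has deep wells wherever measurements agree by accident. A large $E$ removes these wells but wastes the precise blocks. We therefore balance $E$, separately in each block, against the propagated error of the current reconstruction.

**Definition 2.6 (Blockwise Balancing).** Assign the blocks independently to groups $G_1,\dots,G_{N+1}$, with probabilities $q_1=\dots=q_N=\beta$ and $q_{N+1}=1-\eta$. Start with $z_0=0$ and $H_0=I$. For $t=1,\dots,N+1$:

1. Set $E_i^t=\kappa[H_{t-1}^{-1}]_i+e^{-3N}I$ for all $i$.
2. Let $z_t$ be a (measurably chosen) minimizer of
$$J_t(z)=\tfrac12\|z\|^2+q_t^{-1}\sum_{i\in G_t}L(Y_i-A_iz;E_i^t)$$
subject to $\|(E_i^t)^{-1/2}A_i(z-z_{t-1})\|\le2\beta$ for all $i\in G_t$.
3. Put $D_t=\nabla^2J_t(z_t)$ if this operator is $\succeq I/2$, and $D_t=I$ otherwise. Put $H_t=H_{t-1}+D_t$.

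The reconstruction is $\hat x=z_{N+1}$.

We will see that, with high probability, each of these $N+1$ problems is strongly convex on its feasible set.

**Remark 2.7.** The closest earlier results known to us are the following.

- For $k=1$, repeated Gaussian measurements and $E=0$, the criterion goes back to Neyman and Scott [NS48]. The variance factor $m/(m-2)$ of their estimator of a common mean is classical. The determinant criterion is due to Box and Draper [BD65].
- Weighting with inverse sample variances is inconsistent for two repetitions and needs six for the usual rate, already for $k=1$ and fixed dimension [CC88].
- Compton and Valiant [CV24, Theorem 1.3] estimate the common mean of two-dimensional Gaussians with unknown covariances $\sigma_i^2I$. Up to a power of $\log n$, they reach the known-variance error of the sample without its best observation. With scalar observations a polynomial loss can occur [CDKL14]. See [HSS26] for recent work on that case, and [CS26] for regression with random covariates.
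- Efficient regression under stationary noise classically rests on a consistent estimate of a regular spectral density [Han63].
- The parameter choice rules in [Bau10, SW19, HJP20, LW24] tune a given regularization method and do not learn the weights.
- Tightening a smoothed criterion step by step is graduated non-convexity [BZ87]. Capping leverages by reweighting and refining them on subsamples follows [CLM+15].

## 3 A Closer Analysis

We use two standard tools. The first is the matrix Bernstein inequality [Tro12, Theorem 1.4]. Independent centered symmetric $d\times d$ matrices with $\|X_i\|\le b$ and $\|\sum\mathbb EX_i^2\|\le v$ satisfy
$$\mathbb P\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$
We apply it on $\sum_i\operatorname{ran}A_i^*$, which has dimension at most $kmn$. Since $\beta^2/(N\beta^4)=N/\eta^2$, it gives, for summands that need not be centered,
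$$\|X_i\|\le C\beta^4,\quad\Big\|\sum\mathbb EX_i^2\Big\|\le CN\beta^4\quad\Longrightarrow\quad\mathbb P\Big(\Big\|\sum(X_i-\mathbb EX_i)\Big\|>\beta\Big)\le e^{-8N}. \tag{2}$$

The second tool concerns a uniform random sign vector $s$. Let $s^l$ be $s$ with its $l$-th sign reversed. By [BLM13, Theorems 3.1 and 5.3],
$$\operatorname{Var}f\le\tfrac14\,\mathbb E\sum_l\big(f(s)-f(s^l)\big)^2,\qquad\mathbb P(f>\mathbb Ef+t)\le e^{-t^2/v}, \tag{3}$$
where $v=\max_s\sum_l(f(s)-f(s^l))_+^2$.

### 3.1 Expectations

**Lemma 3.1.** Let $K_i(E)=\mathbb E(\xi_i\xi_i^T+E)^{-1}$. There is a symmetric $k\times k$ matrix $\mu_i(E)$ such that, for all $V\in\mathbb R^{k\times m}$,
$$\mathbb E\,D^2L(\xi_i;E)[V,V]=\langle V,\mu_i(E)V\rangle,\qquad\mathbb E\big(DL(\xi_i;E)[V]\big)^2\le m\langle V,K_i(E)V\rangle.$$
Furthermore:

(a) $0\preceq\mu_i(E)\preceq mE^{-1}$ and $mK_i(E)\preceq\theta\mu_i(E)+\frac mnE^{-1}$.

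(b) $\mu_i(E')\succeq\frac1{4m}\mu_i(E)$ if $E'\preceq E$.

(c) $\mu_i(E)\succeq\gamma(1-\epsilon)(\Sigma_i+E/\epsilon)^{-1}$ for $0<\epsilon<1$.

*Proof.* Drop the index $i$ and write $W=\xi\xi^T$ and $T=W+E$. Then $DL[V]=m\operatorname{tr}(V^TT^{-1}\xi)$ and
$$D^2L[V,V]=m\operatorname{tr}(V^TT^{-1}V)-m\operatorname{tr}\big(V^TT^{-1}(V\xi^T+\xi V^T)T^{-1}\xi\big).$$
Permuting the columns and changing their signs preserves both $W$ and the law of $\xi$. Hence $\mathbb E[\xi_{aj}\xi_{bl}\mid W]=\delta_{jl}W_{ab}/m$. It follows that
$$\mathbb E(DL[V])^2=m\,\mathbb E\langle V,T^{-1}WT^{-1}V\rangle,\qquad\mu=\mathbb E\big[(m-\operatorname{tr}T^{-1}W)\,T^{-1}-T^{-1}WT^{-1}\big].$$
Since $0\preceq W\preceq T$, we obtain the bound on the first derivative and
$$(m-k-1)K\preceq\mu\preceq mK\preceq mE^{-1}.$$
For $m\ge k+2$ this proves (a) and (b), because $K$ decreases in $E$. In regime (V), Jensen's inequality gives $K\succeq(m\Sigma+E)^{-1}$. In regime (Q), we have $W\preceq m\Sigma$ with probability at least $2^{-m}$. Both bounds imply (c).

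Now assume (G), and let $\Sigma^0$ be the true covariance. After a change of coordinates in $\mathbb R^k$ we have $\Sigma^0=I$ and $E=\operatorname{diag}(e_a)$. Changing the signs of rows shows that $K$ is diagonal. Gaussian integration by parts gives $\mu=\mathbb E[T^{-1}W]=I-KE$.

By the Schur complement formula, $(T^{-1})_{aa}=1/(X+e_a)$, where $X$ is a quadratic form in the $a$-th row of $\xi$. Its matrix depends only on the other rows and lies between the identity and the projection onto their orthogonal complement. This complement has dimension $m-k+1\ge2$. So $X$ is stochastically between $\chi_2^2$ and $\chi_m^2$, and
$$\frac{1-\epsilon}{1+e_a/\epsilon}\le\mu_{aa}=\mathbb E\frac X{X+e_a}\le\frac m{m+e_a}.$$
The left inequality uses $\mathbb P(X\ge\epsilon)\ge1-\epsilon$, and it yields (c). With $\epsilon=1/2$ we get $\frac14(\Sigma^0+E)^{-1}\preceq\mu\preceq m(\Sigma^0+E)^{-1}$, which yields (b).

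It remains to prove the second part of (a) for $m=k+1$. For $t>0$,
$$\frac{1+t}t\log(1+t)\le1+\log(1+t)\le\log n+\frac{1+t}n.$$
Write $\chi_2^2=UZ$, with $U$ uniform on $[0,1]$ and $Z\sim\chi_4^2$ independent. Taking $t=Z/e_a$ gives
$$K_{aa}\le\mathbb E\frac{\log(1+Z/e_a)}Z\le\mathbb E\frac{\log n}{Z+e_a}+\frac1{ne_a}.$$
Finally, $\mathbb E\frac2{Z+e_a}=\mathbb E\frac{\chi_2^2}{\chi_2^2+e_a}\le\mu_{aa}$. $\square$

### 3.2 A Single Step

We need to control every functional of the error, in a dimension that may be close to $n$. A bound on the norm of the linearization error would be too crude for this. Instead, we condition on the noise up to the sign of each block and study the effect of reversing one sign.

**Lemma 3.2.** Fix a set $G$ of blocks, a number $q\in[\beta,1]$, positive definite matrices $E_i$ and a point $z'$. Put $Q=I+q^{-1}\sum_{i\in G}A_i^*\mu_i(E_i)A_i$ and assume
$$\|E_i^{-1/2}A_i(z'-x)\|\le\beta,\qquad\operatorname{tr}(E_i^{-1}[Q^{-1}]_i)\le\beta^5\qquad(i\in G). \tag{4}$$
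Let $J$ and $z$ be the functional and the minimizer of step 2 in Definition 2.6, formed with $G,q,E_i,z'$.

Then there is an event $\Omega$ with $\mathbb P(\Omega^c)\le e^{-6N}$ on which $\frac12Q\preceq\nabla^2J\preceq2Q$ throughout the feasible set. For every Hilbert–Schmidt operator $P$ on $\mathcal X$, with values in any Hilbert space, and $S_P=\theta q^{-1}PQ^{-1}P^*$, we have
$$\mathbb E\big[\|P(z-x)\|^2\mathbf 1_\Omega\big]\le(1+C\eta)\operatorname{tr}S_P, \tag{5}$$
$$\mathbb P\Big(\Omega\cap\Big\{\|P(z-x)\|>2\sqrt{\operatorname{tr}S_P}+8\sqrt{N\|S_P\|}\Big\}\Big)\le e^{-8N}. \tag{6}$$

*Proof.* We proceed in four steps. All sums run over $G$.

*Normalization.* Write $\xi_i=s_i\xi_i^\circ$, where the $\xi_i^\circ$ are distributed as the $\xi_i$ and the $s_i$ are independent uniform signs. The matrix $T_i=\xi_i\xi_i^T+E_i$ does not depend on $s$. Put
$$e=q^{1/2}Q^{1/2}(z-x),\qquad x'=q^{1/2}Q^{-1/2}x,\qquad B_i=q^{-1/2}T_i^{-1/2}A_iQ^{-1/2}.$$
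Then $\|x'\|\le1$, and $\|B_i\|_{HS}^2\le\beta^4$ by (4). Up to an additive constant,
$$qJ=\langle x',e\rangle+\tfrac12\langle e,Q^{-1}e\rangle+\sum_i\ell_i(s_iB_ie),\qquad\ell_i(V)=L(\xi_i^\circ-T_i^{1/2}V;E_i).$$
Again up to a constant, $\ell_i(V)=L(R-V;F)$ for some $R,F$ with $RR^T+F=I$. For $\|V\|\le1/2$ the matrix $(R-V)(R-V)^T+F$ is $\succeq I/4$. Hence the first three derivatives of $\ell_i$ are bounded by $C$ on this ball.

*A convex extension.* Multiply the remainder of the second-order Taylor expansion of $\ell_i$ at $0$ by a smooth cut-off which equals $1$ for $\|V\|\le3\beta$ and $0$ for $\|V\|\ge4\beta$. The resulting function $r_i$ satisfies $\|D^jr_i\|\le C\beta^{3-j}$ everywhere, for $j=1,2,3$. Define
$$\tilde J_s(e)=\langle x',e\rangle+\tfrac12\langle e,De\rangle-\sum_is_i\langle g_i,e\rangle+\sum_ir_i(s_iB_ie),$$
where $g_i=-B_i^*\nabla\ell_i(0)$ and $D=Q^{-1}+\sum_iB_i^*\nabla^2\ell_i(0)B_i$. This agrees with $qJ$ up to a constant wherever $\|B_ie\|\le3\beta$ for all $i$.

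By Lemma 3.1 and (4), $\mathbb ED=I$ and
$$\mathbb E\sum_ig_i\otimes g_i\preceq m\,\mathbb E\sum_iB_i^*B_i\preceq\theta(I-Q^{-1})+m\beta^4I.$$
The random summands in all three sums have the form $X_i=B_i^*F_iB_i$ with $\|F_i\|\le C$. Thus $\|X_i\|\le C\beta^4$ and $X_i^2\preceq C\beta^4B_i^*B_i$. By (2), with probability at least $1-3e^{-8N}$,
$$\|D-I\|\le\beta,\qquad\sum_iB_i^*B_i\preceq C\theta I,\qquad\sum_ig_i\otimes g_i\preceq\theta(I-Q^{-1})+2\beta I. \tag{7}$$
This event depends only on $\xi^\circ$. From now on fix $\xi^\circ$ in it. Then
$$\|\nabla^2\tilde J_s(e)-I\|\le C\beta\theta\le C\eta\qquad\text{for all }e\text{ and }s. \tag{8}$$
In particular, $\tilde J_s$ has a unique minimizer $e(s)$.

*Reversing a sign.* Fix $s$ and put $\Delta_l=e(s^l)-e(s)$ and $\Gamma^2=\sup_{\|w\|=1}\sum_l\langle w,\Delta_l\rangle^2$. The functionals $\tilde J_s$ and $\tilde J_{s^l}$ differ only in their $l$-th terms, so
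$$\nabla\tilde J_s(e(s^l))=-2s_lg_l+B_l^*w_l,\qquad\|w_l\|\le C\beta^2.$$
By (8), $\|\Delta_l\|\le C\|B_l\|\le C\beta^2$. On the other hand, Taylor expansion at $e(s)$ gives
$$\nabla\tilde J_s(e(s^l))=D_s\Delta_l+\sum_iB_i^*\rho_{il},\qquad\|\rho_{il}\|\le C\|B_i\Delta_l\|^2,$$
with $D_s=\nabla^2\tilde J_s(e(s))$. Let $\|w\|=1$ and $v=D_s^{-1}w$, so that $\|v-w\|\le C\eta$. Comparing the two expressions yields
$$\langle w,\Delta_l\rangle=-2s_l\langle v,g_l\rangle+\langle B_lv,w_l\rangle-\sum_i\langle B_iv,\rho_{il}\rangle. \tag{9}$$
The Cauchy–Schwarz inequality and (7) bound the square of the last term by
$$C\Big(\sum_i\|B_i\Delta_l\|^2\Big)\Big(\sum_i\|B_iv\|^2\|B_i\Delta_l\|^2\Big)\le C\theta\beta^4\sum_i\|B_iv\|^2\|B_i\Delta_l\|^2.$$
Since $\sum_l\|B_i\Delta_l\|^2\le\Gamma^2\|B_i\|_{HS}^2\le\Gamma^2\beta^4$, the sum of these squares over $l$ is at most $C\theta^2\beta^8\Gamma^2$. Taking $\ell^2$-norms over $l$ in (9) and using (7), we get
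$$\Big(\sum_l\langle w,\Delta_l\rangle^2\Big)^{1/2}\le2\big(\theta\langle v,(I-Q^{-1})v\rangle+C\beta\big)^{1/2}+C\beta^2\theta^{1/2}+C\theta\beta^4\,\Gamma.$$
As $\theta\beta^4\le C\eta$, the supremum over $w$ gives $\Gamma\le C\theta^{1/2}$. Inserting this bound again, we obtain
$$\tfrac14\sum_l\langle w,\Delta_l\rangle^2\le\theta\big(\langle w,(I-Q^{-1})w\rangle+C\eta\big)\le2\theta. \tag{10}$$

*Moments and tails.* We have $\tilde J_{-s}(-e)=\tilde J_s(e)-2\langle x',e\rangle$, and therefore $\nabla\tilde J_s(-e(-s))=2x'$. By (8), $\|e(s)+e(-s)+2x'\|\le C\eta$. Hence $\|\mathbb E_se+x'\|\le C\eta$. Moreover $\langle w,x'\rangle^2\le\langle w,Q^{-1}w\rangle$. Together with (3), (10) and $\theta\ge1$, this gives
$$\mathbb E_s\langle w,e\rangle^2\le(1+C\eta)\,\theta\qquad(\|w\|=1).$$
Let $z^*$ be the point corresponding to $e(s)$. Summing over an orthonormal basis proves (5) for $z^*$ on the event (7).

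Next let $f(s)=\|P'e(s)\|$ with $P'=q^{-1/2}PQ^{-1/2}$. Convexity of the norm and (10) give
$$\sum_l(f(s)-f(s^l))_+^2\le8\theta\|P'\|^2=8\|S_P\|.$$
So (3) proves (6) for $z^*$ on the event (7).

Apply this to $P=E_i^{-1/2}A_i$, for which $\operatorname{tr}S_P\le\theta\beta^4$. Outside a further event of probability $ne^{-8N}$,
$$\|E_i^{-1/2}A_i(z^*-x)\|\le10\sqrt{N\theta}\,\beta^2\le\beta\qquad(i\in G).$$
Let $\Omega$ be the event that this and (7) hold. On $\Omega$, the point $z^*$ is feasible by (4). Every feasible point satisfies $\|B_ie\|\le3\beta$, because $T_i\succeq E_i$. Thus $qJ$ and $\tilde J_s$ agree on the feasible set up to a constant. It follows that $z=z^*$, and (8) gives the bound on $\nabla^2J$. $\square$

### 3.3 The Complete Iteration

For $r\ge t$ define
$$Q_{t,r}=I+q_r^{-1}\sum_{i\in G_r}A_i^*\mu_i(E_i^t)A_i,\qquad Q_t=Q_{t,t}.$$

**Lemma 3.3.** Let $(\Sigma_i)$ be admissible. With probability at least $1-e^{-4N}$, condition (4) holds at every step, with $Q=Q_t$ and $z'=z_{t-1}$, and
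$$Q_{N+1}\succeq(1-C\eta)\,\gamma M.$$

*Proof.* Let $\mathcal F_t$ be generated by $G_1,\dots,G_t$ and the noise in these groups. Given $\mathcal F_{t-1}$, the matrices $E_i^t$ are fixed and the remaining blocks are still assigned independently. All $Q_{t,r}$ with $r\ge t$ have the same conditional mean $\bar Q_t$. This mean is also their convex combination with weights proportional to $q_r$.

We note that
$$H_{t-1}\preceq48mN\,Q\quad\Longrightarrow\quad\operatorname{tr}\big((E_i^t)^{-1}[Q^{-1}]_i\big)\le48kmN/\kappa\le\beta^5. \tag{11}$$
Outside an event of probability $e^{-4N}$, the following three statements hold for all $t$.

1. If $H_{t-1}\preceq48mN\bar Q_t$, then $\frac12\bar Q_t\preceq Q_{t,r}\preceq\frac32\bar Q_t$ for all $r\ge t$. This is (2), conditionally on $\mathcal F_{t-1}$. After conjugation with $\bar Q_t^{-1/2}$ the summands are positive, their means add up to at most $I$, and their norms are at most $m\beta^4$ by (11) and Lemma 3.1(a).

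2. If (4) holds at step $t$, then $\frac12Q_t\preceq D_t\preceq2Q_t$ and, for all $i\le n$,
$$\|F_i^{-1/2}A_i(z_t-x)\|\le\beta,\qquad F_i=\beta\kappa[Q_t^{-1}]_i+e^{-3N}I.$$
This is Lemma 3.2, conditionally on $\mathcal F_{t-1}$ and $G_t$. For $P=F_i^{-1/2}A_i$ we have $\operatorname{tr}S_P\le k\theta\beta^4$, and $10\sqrt{Nk\theta}\,\beta^2\le\beta$.

3. $I+q_t^{-1}\sum_{i\in G_t}A_i^*\Sigma_i^{-1}A_i\succeq(1-\beta)M$. This is (2) after conjugation with $M^{-1/2}$. By admissibility the summands have norm at most $k\eta^2\beta^5$.

We show by induction that the premises of 1 and 2 are met. The first part of (4) holds for $t=1$, since $\|(E_i^1)^{-1/2}A_ix\|^2\le k/\kappa$.

Suppose that the premises hold at all steps $s<t$, and that the first part of (4) holds at step $t$. The matrices $E_i^t$ decrease in $t$. So Lemma 3.1(b) gives, for $s<t\le r$,
$$Q_{t,r}\succeq\frac1{4m}Q_{s,r}\succeq\frac1{12m}Q_s\succeq\frac1{24m}D_s.$$
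Also $Q_{t,r}\succeq I$. Summing over $s$ yields $H_{t-1}\preceq48mN\,Q_{t,r}$ for all $r\ge t$. This gives the premise of 1 and, by (11), the second part of (4). Statement 2 now shows
$$H_t\preceq(48mN+2)Q_t\preceq\beta^{-1}Q_t,$$
so that $E_i^{t+1}\succeq F_i$. Hence the first part of (4) holds at step $t+1$.

Finally, let $b_t$ be the smallest number with $M\preceq b_tH_t$. Then $b_0\le e^N$. Admissibility and $\eta\ge e^{-N}$ give
$$E_i^t\preceq\eta^2(1+b_{t-1})\Sigma_i.$$
Combine Lemma 3.1(c) for $\epsilon=1/2$, statement 3, and $H_t\succeq Q_t/2$. This yields
$$b_t\le C(1+\eta^2b_{t-1})\le C+e^{-1}b_{t-1},$$
and so $b_N\le C$. Thus $E_i^{N+1}\preceq C\eta^2\Sigma_i$. Lemma 3.1(c) for $\epsilon=\eta$ and statement 3 give the claim. $\square$

**Theorem 3.4.** For all operators $A_i$, all $\|x\|\le1$ and every admissible bound $(\Sigma_i)$ for which (G), (V) or (Q) holds, blockwise balancing satisfies
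$$\mathbb E\langle u,\hat x-x\rangle^2\le(1+C\eta)\,\frac\theta\gamma\,\langle u,M^{-1}u\rangle\qquad\text{for all }u\in\mathcal X.$$
The factor $\theta/\gamma$ equals $\theta$ under (G), $\theta^2$ under (V), and $2^m\theta^2$ under (Q).

*Proof.* We first bound $\hat x$ deterministically. Since $|DL(R;E)[V]|\le C\|E^{-1/2}V\|$, each misfit term varies by at most $C\beta$ on the feasible set. From $J_t(z_t)\le J_t(z_{t-1})$ we get $\|z_t\|^2\le\|z_{t-1}\|^2+C|G_t|$. Hence $\|\hat x-x\|^2\le Cn$ always.

Condition on $\mathcal F_N$, which also determines $G_{N+1}$. Consider the $\mathcal F_N$-measurable event that (4) holds at the last step and $Q_{N+1}\succeq(1-C\eta)\gamma M$. On this event, (5) with $P=\langle u,\cdot\rangle$ and $q=1-\eta$ gives the asserted bound for the contribution of $\Omega$.

By Lemmas 3.2 and 3.3, the remaining cases have probability at most $2e^{-4N}$. They contribute at most
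$$Cne^{-4N}\|u\|^2\le Ce^{-2N}\langle u,M^{-1}u\rangle\le C\eta\langle u,M^{-1}u\rangle.\qquad\square$$

The method does not depend on $(\Sigma_i)$, so the theorem is an oracle inequality over all admissible bounds. Blocks that are too precise to be admissible are allowed. The benchmark then credits them with a larger covariance.

### 3.4 Unknown Color and Unknown Smoothness

**Corollary 3.5 (Colored Noise).** Let the data be $R$ records on the cyclic group of order $2n+1$. Let each be a linear image of $x$ plus an independent copy of a centered stationary Gaussian noise with an arbitrary positive spectrum. Discard the frequency zero, and assume that the remaining spectrum has an admissible bound. Then Theorem 3.4 holds with the factor $\log n$ for $R=1$, and with the factor $R/(R-1)$ for $R\ge2$.

*Proof.* The $2R$ cosine and sine coefficients of the noise at one frequency are independent Gaussians of equal variance. Different frequencies are independent. This is regime (G) with $k=1$ and $m=2R$. $\square$

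No regularity of the spectrum is needed.

The last Hessian $D=D_{N+1}$ also describes the noise behavior of $\hat x$, so Lepskij balancing can be applied afterwards. We use the form of [GL11]. Let $P_1,P_2,\dots$ be at most $e^N$ increasing, nonzero orthogonal projections of finite rank. Put
$$\hat\varrho(j)=4\sqrt{\theta\operatorname{tr}(P_jD^{-1}P_j)}+16\sqrt{\theta N\|P_jD^{-1}P_j\|},$$
$$B(j)=\max_{l\ge j}\big(\|P_l\hat x-P_j\hat x\|-\hat\varrho(l)\big)_+,$$
and let $j_*$ minimize $B(j)+\hat\varrho(j)$.

**Corollary 3.6 (Unknown Smoothness).** Under the assumptions of Theorem 3.4,
$$\mathbb E\|P_{j_*}\hat x-x\|^2\le C\min_j\Big\{\|x-P_jx\|^2+\theta\operatorname{tr}(P_jM^{-1}P_j)+\theta N\|P_jM^{-1}P_j\|\Big\}.$$

*Proof.* By Lemmas 3.2 and 3.3, outside an event of probability $Ce^{-4N}$ we have $D\succeq cM$ and $\|P_j(\hat x-x)\|\le\hat\varrho(j)$ for all $j$. For the latter we use (6) and $q_{N+1}^{-1}Q_{N+1}^{-1}\preceq4D^{-1}$.

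It follows that $B(j)\le\|x-P_jx\|$. Distinguishing $j_*\ge j$ and $j_*<j$, the definition of $j_*$ gives $\|P_{j_*}\hat x-P_j\hat x\|\le2B(j)+2\hat\varrho(j)$. Hence
$$\|P_{j_*}\hat x-x\|\le3\|x-P_jx\|+3\hat\varrho(j).$$
The exceptional event contributes at most $Cne^{-4N}\le C\|P_jM^{-1}P_j\|$. $\square$

The last term in the bound is dominated by the second once the effective rank of $P_jM^{-1}P_j$ exceeds $N$. In that range, and for $m\ge k+2$, no logarithm is lost.

## 4 The Necessary Number of Measurements

The losses of Theorem 3.4 under (G) are forced already by a single unknown. Let $\mathcal X=\mathbb R$, and let $A_ix$ have all entries of its first row equal to $x$ and all other entries zero. Let $\mathcal C_n$ be the class of Gaussian noises whose covariances satisfy
$$\Sigma_i\succeq n^{-2}I,\qquad1\le\lambda_i\le\sqrt n,\qquad\text{where }\lambda_i=(\Sigma_i^{-1})_{11}.$$
Here $M=1+m\sum_i\lambda_i$, and $[M^{-1}]_i\preceq n^{-1/2}\Sigma_i$. So for large $n$ every member of $\mathcal C_n$ is admissible with $N=\lceil2\log n\rceil$ and $\eta=1/N$. Define the minimax loss factor
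$$\Theta_n=\inf_{\tilde x}\ \sup_{|x|\le1,\ \mathcal C_n}\ M\cdot\mathbb E(\tilde x-x)^2,$$
where the infimum runs over all estimators.

**Theorem 4.1.** As $n\to\infty$:

(a) $\Theta_n\to m/(m-k-1)$ if $m\ge k+2$.

(b) $c\log n\le\Theta_n\le C\log n$ if $m=k+1$.

(c) $\Theta_n\ge n^{1/9}$ if $m\le k$.

*Proof.* The upper bounds follow from Theorem 3.4. For the lower bounds we compute a Bayes risk. We may assume $|\tilde x|\le1$. Give $x$ the density $\cos^2(\pi x/2)$ on $[-1,1]$, whose Fisher information is $\pi^2<10$. Let the $\lambda_i$ be independent of $x$ and independent copies of a variable $\lambda\in[1,\sqrt n]$, to be chosen below.

*Unknown correlations use up $k-1$ measurements.* Let the lower $k-1$ rows of $\xi_i$ form a matrix $\tau U_i$, where $U_i$ is standard Gaussian and $\tau\ge1$. Let the first row, written as a vector in $\mathbb R^m$, be
$$\tau U_i^Tb_i+\lambda_i^{-1/2}\zeta_i.$$
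Here $\zeta_i$ is standard Gaussian and $b_i$ is drawn uniformly from $[-1,1]^{k-1}$. Given $b_i$ and $\lambda_i$, the columns are independent Gaussians with $(\Sigma_i^{-1})_{11}=\lambda_i$ and $\|\Sigma_i^{-1}\|\le k\sqrt n+1$. This noise belongs to $\mathcal C_n$ for large $n$.

Fix $n$ and let $\tau\to\infty$. Given $U_i$, the vector $U_i^Tb_i$ has a density on the row space of $U_i$, and translations are continuous in $L^1$. So the component of the first data row in this space becomes independent of $(x,\lambda_i,\zeta_i)$ in total variation.

As the loss is bounded, the Bayes risk converges to that of observing the $U_i$ and the orthogonal components
$$xc_i+\lambda_i^{-1/2}\zeta_i'\in\mathbb R^\nu,\qquad\nu=(m-k+1)_+.$$
Here $\zeta_i'$ is standard Gaussian, and $c_i$ is the projection of $(1,\dots,1)$ onto a uniformly random $\nu$-dimensional subspace. Thus $\mathbb E\|c_i\|^2=\nu$.

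*Fisher information.* Let $\nu\ge1$, and put $Z=\lambda^{-1/2}\zeta'$, $r=\|Z\|^2/2$ and $\varphi(r)=r\,\mathbb E[\lambda\mid r]$. The score of the density of $Z$ is $-Z\,\mathbb E[\lambda\mid r]$. By rotation invariance, the information on $x$ in one block is
$$\mathbb E\big[2r\,\mathbb E[\lambda\mid r]^2\big]=2\,\mathbb E[\lambda\varphi(r)]=2\Phi\,\mathbb E\lambda.$$
Here $\Phi$ is the mean of $\varphi(r)$ when the law of $\lambda$ is reweighted by $\lambda$. For $\nu=0$ put $\Phi=0$. The van Trees inequality [GL95] bounds the Bayes risk from below by the reciprocal of the total information, including that of the prior, hence by $(2n\Phi\,\mathbb E\lambda+10)^{-1}$.

We have $\operatorname{Var}\sum_i\lambda_i\le n^{3/2}\mathbb E\lambda$ and $M\ge mn$. Chebyshev's inequality therefore gives $\mathbb EM^{-1}\le(1+o(1))/(mn\,\mathbb E\lambda)$. The Bayes risk is at most $\Theta_n\mathbb EM^{-1}$, and so
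$$\Theta_n\ge(1-o(1))\,\frac m{2\Phi+10/n}. \tag{12}$$
This settles $\nu=0$.

*Choice of the prior.* Give $\lambda$ a density proportional to $\lambda^{-2}f(\lambda)$ on $[1,\sqrt n]$, where
$$f=1\quad(\nu\ge3),\qquad f=\log\lambda\quad(\nu=2),\qquad f=\lambda^{1/4}\quad(\nu=1).$$
The posterior density is proportional to $\lambda^{\nu/2-2}f(\lambda)e^{-r\lambda}$. Extending it to $[1,\infty)$ increases its mean. Hence
$$\varphi(r)\le\bar\varphi(r):=\frac{\int_r^\infty s^{\nu/2-1}f(s/r)e^{-s}\,ds}{\int_r^\infty s^{\nu/2-2}f(s/r)e^{-s}\,ds}.$$
The extended density, divided by $(\lambda-1)^{\nu+1}e^{-r\lambda}$, is decreasing. Comparison with this gamma law gives $\bar\varphi(r)\le r+\nu+2$. As $r\to0$, the integrals behave as follows.

- For $\nu\ge3$, their quotient tends to $\nu/2-1$.
- For $\nu=2$, the numerator is $O(\log\frac1r)$ and the denominator is at least $c\log^2\frac1r$.
- For $\nu=1$, the quotient is $O(r^{1/4})$.

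Given $\lambda$, we have $r=\chi_\nu^2/(2\lambda)$. So $\mathbb E[\bar\varphi(r)\mid\lambda]$ is bounded. As $\lambda\to\infty$, it is $\nu/2-1+o(1)$, $O(1/\log\lambda)$ and $O(\lambda^{-1/4})$ in the three cases.

The reweighted law of $\lambda$ has density proportional to $f(\lambda)/\lambda$ on $[1,\sqrt n]$. Integrating against it gives, respectively,
$$\Phi\le\tfrac\nu2-1+o(1),\qquad\Phi\le\frac C{\log n},\qquad\Phi\le Cn^{-1/8}\log n.$$
Insert these bounds into (12), and note that $\nu-2=m-k-1$. $\square$

With $k=1$ and $m=2R$, the theorem shows that Corollary 3.5 is sharp, for $R=1$ up to a constant.

**Remark 4.2.** Some bound on the leverages is necessary for the critical number of measurements. Take $k=1$ and $m=2$ in the example above, with two informative blocks. Let their variances be $(s^2,1)$ or $(1,s^2)$, with equal probability, and let $x$ be uniform on $[-1,1]$.

Consider the data for which the two entries of each block differ by at most $s$, with $Y_1\in[-\frac34,-\frac14]^2$ and $Y_2\in[\frac14,\frac34]^2$. For small $s$ this set has measure at least $cs^2$. On it, each of the events "$x$ is within $s$ of the first entry of $Y_1$" and "$x$ is within $s$ of the first entry of $Y_2$" has joint density at least $c/s$ with the data. So the Bayes risk is at least $cs$, whereas $M^{-1}\le s^2$. The loss factor is therefore unbounded.

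## 5 Conclusion

Under the leverage condition of Definition 2.3, the questions of the introduction have the following answers.

- A fixed number of measurements replaces the noise covariances, for every linear operator and for all linear functionals at once.
- The type of the distribution need not be known. With $k+2$ measurements, symmetry is enough.
- The threshold is $k+1$ measurements. Below it the loss is polynomial. At the threshold, Gaussian noise costs exactly one logarithm. Above it, the Gaussian loss is the constant $m/(m-k-1)$.

The division into independent blocks has to be known. We have not determined the constant in front of the logarithm, and for $m\ge k+2$ we make no claim without the leverage condition. The powers of $N$ and $\eta$ in that condition and in the method were chosen to keep the proofs short. They are not meant as practical tuning advice.
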